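# The Price of Unknown Oracle Error: Optimal Regret–Violation Trade-offs for Constrained Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from constrained contextual bandits to online regression take a bound on the cumulative prediction error as an input. We determine what can be guaranteed when that input may be wrong. We give a queue-based algorithm whose bounds hold simultaneously for all reward errors $U_f$, all cost errors $U_g$ and all Slater margins $\epsilon\ge0$, together with matching lower bounds.

Consider $K$ actions, $T$ rounds and a nominal error $U_0$, and put $R_0=\sqrt{KTU_0}$. Fix $\beta\ge1$ and require regret $O(R_0u^\beta)$ whenever the true error is at most $uU_0$, for every $u\ge1$. For small margins, the least achievable violation at the nominal error is then of order
$$R_0\min\big\{\epsilon^{-1/(2\beta-1)},\ (T/R_0)^{1/(2\beta)}\big\}.$$
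The recent QUID guarantee is the case $\beta=1$. When the errors are known, our algorithm has regret $O(\sqrt{KTU_f})$ and violation $O(\sqrt{KTU_g\log T})$ without Slater's condition, so each criterion depends only on its own oracle.

## 1 Introduction

In a constrained contextual bandit, a learner collects reward while keeping its long-run cost nonpositive. A common approach delegates estimation to online regression oracles and states guarantees in terms of their cumulative squared error $U$ (Foster & Rakhlin, 2020; Slivkins et al., 2024; Guo & Liu, 2024).

The closest work is QUID (Anonymous, 2026, Theorem 4.1). For each $\theta\in[1/2,1]$, it has regret $\widetilde O(T^\theta U^{1-\theta})$ and violation $\widetilde O(\min\{\sqrt{TU}/\epsilon,\,T^{1-\theta/2}U^{\theta/2}\})$. It needs neither the margin $\epsilon$ nor the context distribution $\mathcal D$. The faster rates in the upper part of Table 1 use confidence bounds or additional prior information.

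**Table 1.** Guarantees for fixed $K$, up to logarithms, with $U=\max\{U_f,U_g\}$. "Cum." denotes a cumulative error bound and "Conf." denotes pointwise confidence bounds.

| Algorithm | Regret | Violation | Prior | Oracle |
|---|---|---|---|---|
| Slivkins et al. (2024) | $\min\{\sqrt{TU}/\epsilon,T^{3/4}U^{1/4}\}$ | same | $U,\epsilon$ | Cum. |
| Guo & Liu (2024) | $\min\{\sqrt{TU}/\epsilon^2,T^{3/4}U^{1/4}\}$ | same | $U$ | Cum. |
| Guo et al. (2025) | $\sqrt{TU}$ | same | $\mathcal D$ | Conf. |
| Pandit et al. (2026) | $\sqrt{TU}/\epsilon$ | $\sqrt{TU}$ | $U,\epsilon,\mathcal D$ | Cum. |
| QUID | $T^\theta U^{1-\theta}$ | $\min\{\sqrt{TU}/\epsilon,T^{1-\theta/2}U^{\theta/2}\}$ | $U$ | Cum. |
| Corollary 4.3 | $\sqrt{TU_f}$ | $\sqrt{TU_g}$ | $U_f,U_g$ | Cum. |
| Corollary 4.4, $U_0=1$ | $\sqrt T\,U^\beta$ | $\sqrt T\min\{\epsilon^{-\frac1{2\beta-1}},T^{\frac1{4\beta}}\}+\sqrt{TU_g}$ | none | Cum. |

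The earlier cumulative-error methods in the table are all tuned with $U$. This quantity measures distance to unobserved mean functions, and it is rarely known for a practical regressor. We therefore ask how well a learner can do when its oracles are accurate, given what it must guarantee when they are not. Our answer uses **R**eserve-**A**ugmented **P**ricing with **I**nverse-gap exploration and **D**iscounting (RAPID).

- **Algorithm Design.** RAPID keeps QUID's discounted queue. It replaces the linear price by a curve computed from a desired violation profile. It also stores half of every new record of the queue in a reserve, which pays for later prediction errors.
- **Theoretical Guarantees.** One theorem covers every $(U_f,U_g,\epsilon)$ without knowledge of any of them. Violation adapts to the unknown $U_g$ at rate $\sqrt{KTU_g}$, whatever the reward oracle does. With correct tuning, the theorem improves QUID's guarantee for every $\theta$.
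- **Lower Bounds.** The regret caused by an underestimated error is unavoidable, even for a learner that knows the model class. Without a margin, violation $V$ under accurate oracles forces linear regret once $U_g\gtrsim V^2/(KT)$.

## 2 Model and Preliminaries

We use the model of Anonymous (2026), with ranges normalized to one and $T\ge8$. Tuples $(x_t,r_t,c_t)$ are drawn i.i.d., with $x_t\sim\mathcal D$, $r_t(a)\in[0,1]$ and $c_t(a)\in[-1,1]$ for each of $K$ actions. The learner sees $x_t$, draws $a_t$, and observes $r_t(a_t)$ and $c_t(a_t)$. We write $\mathbb E_t$ for expectation given the history before $x_t$.

**Assumption 2.1.** The conditional means of $r_t(a)$ and $c_t(a)$ given $x_t=x$ are fixed functions $f(x,a)$ and $g(x,a)$.

For a randomized policy $\pi$, let $f(\pi)$ and $g(\pi)$ be its mean reward and cost. We assume that some $\pi^\star$ maximizes $f(\pi)$ subject to $g(\pi)\le0$. The criteria are
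$$\mathrm{Reg}_T=Tf(\pi^\star)-\mathbb E\sum_{t=1}^T f(x_t,a_t),\qquad \mathrm{Viol}_T=\mathbb E\sum_{t=1}^T g(x_t,a_t).$$

**Online regression oracles.** Before round $t$, two oracles output predictors $\widehat f_t$ and $\widehat g_t$ with values in $[0,1]$ and $[-1,1]$. Their squared errors are $e_t^f=(\widehat f_t-f)^2(x_t,a_t)$ and $e_t^g=(\widehat g_t-g)^2(x_t,a_t)$.

**Assumption 2.2.** For some $U_f,U_g\ge1$, with probability at least $1-T^{-2}$ we have both $\sum_te_t^f\le U_f$ and $\sum_te_t^g\le U_g$.

**Assumption 2.3.** For some $\epsilon\in[0,1]$, a policy $\pi^0$ has $g(\pi^0)\le-\epsilon$.

The case $\epsilon=0$ is plain feasibility, and we read $1/0$ as $\infty$. An *instance* consists of the distribution and the two oracles. When the assumptions hold, we say that it has *errors* $(U_f,U_g)$ and *margin* $\epsilon$. It is *accurate* if it has errors $(1,1)$. The learner is not told $U_f$, $U_g$, $\epsilon$ or $\mathcal D$.

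## 3 Algorithm Design

RAPID is tuned by the performance desired on accurate instances. Its inputs are a *regret level* $R\in[\sqrt T,T]$ and a *violation profile* $V:(0,1]\to[\sqrt T,\infty)$. Here $V(\eta)$ is the violation accepted at margin $\eta$. We require $V(\eta)$ to be nonincreasing and $\eta V(\eta)$ to be nondecreasing, and we set $V(0)=\lim_{\eta\downarrow0}V(\eta)$.

For $\lambda\ge0$, let $v(\lambda)=V(\min\{1,1/\lambda\})$ and define
$$H(\lambda)=\left(2\int_0^\lambda\min\Big\{\frac{\mu\,v(\mu)^4}{R^2},\ \frac{v(\mu)^2}{\mu}\Big\}\,d\mu\right)^{1/2}.\tag{1}$$
This is an increasing bijection of $[0,\infty)$. Its inverse $\varphi=H^{-1}$ is the *price curve*.

> **Algorithm 1: RAPID**
>
> **Initialization:** $\rho=8/T$ and $Q_1=M_1=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $q_t=\varphi(Q_t)$, $D_t=R+Q_tq_t$ and $\gamma_t=KT/D_t$.
> 2. Observe $x_t$ and compute $\widehat L_t(a)=\widehat f_t(x_t,a)-q_t\widehat g_t(x_t,a)$.
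> 3. Draw $a_t$ from $p_t(a)=\big[\nu_t+\gamma_t(\max_b\widehat L_t(b)-\widehat L_t(a))\big]^{-1}$, where $\nu_t\in[1,K]$ normalizes $p_t$.
> 4. Pass the feedback to the oracles and set $Y_t=[(1-\rho)Q_t+c_t(a_t)]_+$.
> 5. If $Y_t\le M_t$, set $(Q_{t+1},M_{t+1})=(Y_t,M_t)$. Otherwise set $Q_{t+1}=M_{t+1}=(Y_t+M_t)/2$.

- **Price Curve.** The profile $V(\eta)=R/\eta$ gives $\varphi(Q)=Q/R$ and $D_t=R(1+q_t^2)$. These are QUID's linear price and quadratic normalization. A constant profile $V$ gives $\varphi(Q)=RQ/V^2$ for $Q\le V$ and $\varphi(Q)=(R/V)e^{(Q^2/V^2-1)/2}$ beyond.
- **Reserve.** Cost errors are most damaging when the price is high. A Lyapunov function of $Q_t$ alone cannot pay for them if the queue later empties. The reserve $M_t$ never decreases, so it retains a fixed share of the largest potential reached.
- **Recovery.** The price and the exploration rate depend on $Q_t$ and not on $M_t$. If a poor oracle drives the price up, the price can come back down.

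## 4 Theoretical Analysis

### 4.1 Main Guarantees

For $b>0$, define
$$\Xi_b(U,\epsilon)=\sup\left\{\frac{KTU}{\eta V(\eta)}\ :\ \eta\in(0,1],\ \eta\ge\epsilon,\ V(\eta)<b\sqrt{KTU}\right\},$$
with $\sup\emptyset=0$. Only margins at which the accepted violation is too small for error $U$ contribute.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, RAPID satisfies*
$$\mathrm{Reg}_T\le6R+\frac{KTU_f}{R}+10\,\Xi_5(U_g,\epsilon).\tag{2}$$
*For every $\eta\in(0,1]$ with $\eta\ge\epsilon$, it also satisfies*
$$\mathrm{Viol}_T\le10H(2/\eta)+10(\eta-\epsilon)T+31\sqrt{KTU_g}.\tag{3}$$
*In particular, $\mathrm{Viol}_T=O\big(V(\epsilon)\sqrt{\log T}+\sqrt{KTU_g}\big)$.*

The next theorem applies to every learner.

**Theorem 4.2.** *Let $c=10^{-5}$, $K\ge6$, $64\log(KT)\le U\le T/K$ and $\epsilon\in[0,1]$. Suppose that a learner has regret at most $R$ and violation at most $V$ on all accurate instances with margin $\epsilon$, where $0<R\le T/32$ and $V>0$. Put $W=V+\epsilon R$.*

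*(a) If $W\le c\sqrt{KTU}$, then $\mathrm{Reg}_T\ge c\min\{T,\,KTU/(\epsilon W)\}$ on some instance with margin $\epsilon$ and errors $(1,U)$.*

*(b) If $R\le c\sqrt{KTU}$, then $\mathrm{Reg}_T\ge c\min\{T,\,KTU/R\}$ on some instance with margin $1$ and errors $(U,1)$.*

*(c) Regardless of $R$ and $V$, $\mathrm{Viol}_T\ge c\sqrt{KTU}$ on some feasible instance with errors $(1,U)$.*

To compare the theorems, let $R\le\min\{V(1),T/32\}$ and take any learner that meets the targets $R$ and $V(\cdot)$ on accurate instances. Apply part (a) at each margin $\eta\ge\epsilon$, where $W\le2V(\eta)$. The learner's worst-case regret at margin $\epsilon$ and errors $(1,U)$ is then at least
$$\tfrac c2\min\{T,\ \Xi_{c/2}(U,\epsilon)\}.$$
Part (b) accounts for the term $KTU_f/R$. Thus (2) is optimal for every such profile, up to constants (including the one inside $\Xi$), and RAPID meets the profile within a factor $\sqrt{\log T}$ plus the term in part (c).

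With a constant profile and $\epsilon=0$, the dependence on $U_g$ is a threshold. Cost errors add no regret while $5\sqrt{KTU_g}\le V$, and they force linear regret once $c\sqrt{KTU_g}\ge V$. In contrast, an unconstrained learner tuned for $U=1$ keeps sublinear regret for all $U=o(\sqrt{T/K})$.

**Corollary 4.3 (known errors).** *Let $U_f,U_g\le T/K$, $R=\sqrt{KTU_f}$ and $V\equiv5\sqrt{KTU_g}$. Then*
$$\mathrm{Reg}_T\le7\sqrt{KTU_f},\qquad \mathrm{Viol}_T=O\big(\sqrt{KTU_g\log T}\big).$$
*If $U_f=U_g$, the factor $\log T$ can be replaced by $\log(2\min\{T,1/\epsilon\})$.*

For unknown errors, fix $\beta\ge1$ and $1\le U_0\le T/K$, and put
$$R_0=\sqrt{KTU_0},\qquad\omega=\min\big\{\epsilon^{-1/(2\beta-1)},\ (T/R_0)^{1/(2\beta)}\big\}.$$
Call a learner *$(A,\beta)$-robust* if, for every $u\ge1$, its regret is at most $AR_0u^\beta$ on all instances with errors $(uU_0,uU_0)$.

**Corollary 4.4 (unknown errors).**

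*(a) RAPID with $R=R_0$ and $V(\eta)=5R_0\eta^{-1/(2\beta-1)}$ is $(9,\beta)$-robust, and $\mathrm{Viol}_T=O(\sqrt\beta\,R_0\omega+\sqrt{KTU_g})$.*

*(b) Let $K\ge6$, $U_0\ge64\log(KT)$, $A\ge1$ and $c_A=c^2/(4A)$. If $\omega\ge A/c_A$, then every $(A,\beta)$-robust learner has $\mathrm{Viol}_T>c_AR_0\omega$ on some accurate instance with margin $\epsilon$.*

**Remark 4.5.** Anonymous (2026, Remark 4.2) leaves open a conjecture of Guo & Liu (2024), namely that $\max\{\mathrm{Reg}_T,\mathrm{Viol}_T\}=\Omega(\min\{\sqrt{TU}/\epsilon,T^{3/4}U^{1/4}\})$. By Corollary 4.3, this fails when $U$ is known. By Corollary 4.4 with $\beta=1$, the conjectured rate is the optimal violation for learners whose regret grows in proportion to an underestimated error. For fixed $K$, QUID with $\theta=1/2$ is such a learner, by its inequality (16).

### 4.2 Regret Analysis

Write $\bar f_t=\mathbb E_tf(x_t,a_t)$ and $\bar g_t=\mathbb E_tg(x_t,a_t)$. The first lemma describes a single round. Its second inequality does not involve the reward error.

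**Lemma 4.6.** *For every policy $\pi$,*
$$f(\pi)-\bar f_t+q_t(\bar g_t-g(\pi))\le\frac{D_t}T+\frac{KT}{2D_t}\,\mathbb E_t[e_t^f+q_t^2e_t^g],\tag{4}$$
$$q_t(\bar g_t-g(\pi))\le1+\frac{D_t}T+\frac{KTq_t^2}{4D_t}\,\mathbb E_te_t^g.\tag{5}$$

The next two lemmas record what we need from the price curve and the reserve.

**Lemma 4.7.** *Let $\lambda>0$ and $v=v(\lambda)$.*

*(i) $\varphi'(Q)\le(R+Q\varphi(Q))/T$ for all $Q>0$.*

*(ii) If $\lambda v\ge R$, then $H(\lambda)\ge v/2$ and $\int_0^{H(\lambda)}\varphi\ge\lambda v^2/(7H(\lambda))$.*

*(iii) $H(\lambda)^2\le v^2\big(1+2[\log(\lambda v/R)]_+\big)$.*

**Lemma 4.8.** *The reserve is nondecreasing, $0\le Q_t\le M_t\le T/8$, and $\sum_{s\le t}c_s(a_s)\le10M_{t+1}$. For every convex function $\Phi$,*
$$\Delta_t(\Phi):=\Phi(Q_{t+1})+\Phi(M_{t+1})-\Phi(Q_t)-\Phi(M_t)\le\Phi(Y_t)-\Phi(Q_t).$$

A margin allows the analysis to cap the price, although the algorithm never does so. Define
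$$\psi=\min\{\varphi,2/\epsilon\},\qquad\Psi(Q)=\int_0^Q\psi,\qquad h_t=\frac{\psi(Q_t)\,q_t}{D_t}.$$

**Lemma 4.9.** *In every round,*
$$f(\pi^\star)-\bar f_t+\mathbb E_t\Delta_t(\Psi)\le\frac{5R}T+\frac{KT}{2R}\,\mathbb E_te_t^f+\frac{KT}2\,h_t\,\mathbb E_te_t^g.$$

We now prove (2). Let $\tau$ be the first round in which a running sum in Assumption 2.2 exceeds its bound, with $\tau=T$ if there is none. The event $\{t\le\tau\}$ is determined before round $t$. Since $e_t^f\le1$ and $e_t^g\le4$,
$$\sum_{t\le\tau}e_t^f\le2U_f,\qquad\sum_{t\le\tau}e_t^g\le5U_g.\tag{6}$$
Rounds after $\tau$ contribute at most $T\cdot T^{-2}\le1$ to either criterion.

Put $X=\frac52KTU_g$ and sum Lemma 4.9 over $t\le\tau$. The drifts add up to at least $\Psi(M_{\tau+1})$, which is at least $\Psi(Q_t)$ for every $t\le\tau$. Hence
$$\mathrm{Reg}_T\le1+5R+\frac{KTU_f}R+\mathbb E\max_{t\le\tau}\big(Xh_t-\Psi(Q_t)\big).\tag{7}$$

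Fix $t$, and write $\lambda=\psi(Q_t)\le q_t$ and $v=v(\lambda)\le v(q_t)$. If $q_tv(q_t)\le R$, then $q_t/D_t\le q_t/R\le1/v(q_t)$. Otherwise $q_t/D_t\le1/H(q_t)\le2/v(q_t)$ by Lemma 4.7(ii). In both cases $h_t\le2\lambda/v$. We distinguish three cases.

1. Suppose $v\ge5\sqrt{KTU_g}$ and $\lambda v\le R$. Then $X\le v^2/10$, so $Xh_t\le R/5$.
2. Suppose $v\ge5\sqrt{KTU_g}$ and $\lambda v>R$. We have $Q_t\ge H(\lambda)$, and $\psi=\varphi$ on $[0,H(\lambda)]$. Using $h_t\le\lambda/Q_t$ and Lemma 4.7(ii), we get $Xh_t\le\lambda v^2/(10H(\lambda))\le\Psi(Q_t)$.
3. Suppose $v<5\sqrt{KTU_g}$, and take $\eta=\min\{1,2/\lambda\}$. Then $\eta\ge\epsilon$, $V(\eta)\le v$ and $\lambda\le2/\eta$. Therefore $Xh_t\le10KTU_g/(\eta V(\eta))\le10\,\Xi_5(U_g,\epsilon)$.

Since $1+R/5\le R$, inequality (7) gives (2). ∎

### 4.3 Constraint Violation

By Lemma 4.8, it suffices to bound the reserve. One argument covers both $\epsilon=0$ and $\epsilon>0$.

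**Lemma 4.10.** *For every $\eta\in(0,1]$ with $\eta\ge\epsilon$,*
$$\mathbb EM_{\tau+1}\le H(2/\eta)+(\eta-\epsilon)T+3\sqrt{KTU_g}.$$

Since $\mathrm{Viol}_T\le1+10\,\mathbb EM_{\tau+1}$, this proves (3). For the last claim of the theorem, take $\eta=\max\{\epsilon,1/T\}$. We have $v(2/\eta)\le2V(\eta)$, so Lemma 4.7(iii) gives
$$H(2/\eta)\le2V(\eta)\sqrt{1+2\big[\log\big(4V(\eta)/(\eta R)\big)\big]_+}.\tag{8}$$
If $V(\eta)\le T$, this is $O(V(\epsilon)\sqrt{\log T})$. Otherwise the claim follows from $\mathrm{Viol}_T\le T$. ∎

### 4.4 Lower Bounds

All three lower bounds hide one good policy in a large class. Take $K$ and $U$ as in Theorem 4.2, and let $\delta\in(0,1/2]$. Set $n=\lfloor e^{U/8}\rfloor$ and $k=\lfloor K/2\rfloor-1$, so that $k\ge\max\{2,K/4\}$.

Contexts are uniform on $\{\pm1\}^n$. The actions include $k$ *pairs* $(i,s)$, with $i\in[k]$ and $s\in\{\pm1\}$, and at least two further actions. A pair action emits a signal $y\in\{\pm1\}$. All other feedback is deterministic and common to the following models.

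- Under $P_0$, every signal has mean $\delta$.
- Under $P_{ij}$, for $i\in[k]$ and $j\in[n]$, action $(i,s)$ has mean signal $\delta(1-sx_j)$. The other pairs keep mean $\delta$.

Under $P_{ij}$, the policy $x\mapsto(i,x_j)$ has mean signal zero. We use the same symbols for the laws of the whole interaction. Let $P_i=\frac1n\sum_jP_{ij}$, let $N_i$ count the plays of pair $i$, and let $N=\sum_iN_i$.

**Lemma 4.11.** *Let $\kappa=1/1200$.*

*(i) There is a single online oracle for the mean signal that, with probability at least $1-T^{-2}$, has cumulative squared error at most $1$ under $P_0$ and at most $U$ under each $P_{ij}$.*

*(ii) If $\delta^2\,\mathbb E_0N\le\kappa KU$, then $\frac1k\sum_i\mathrm{TV}(P_0,P_i)\le1/4$.*

The oracle uses only past observations. The lower bounds therefore hold even if the learner is told $\mathcal D$, the margin and the whole family of models. For part (a), the signal is a cost and the pairs have the highest reward. Low violation under $P_0$ then limits the exploration needed to find the hidden feasible policy. Appendix D gives the details.

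## 5 Conclusion

We characterized how performance under accurate oracles trades against regret under inaccurate ones. QUID's guarantee and square-root bounds without Slater's condition are two ends of one family.

Three gaps remain. For general profiles, the violation bound loses a factor $\sqrt{\log T}$. The regret bounds need not match at margins where $\eta R\gg V(\eta)$. Finally, we proved the term $\sqrt{KTU_g}$ necessary only for $\epsilon=0$.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- Anonymous. Improved regret and violation guarantees for constrained contextual bandits with general realizability. Submission to ICLR 2027, 2026.
- A. Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.
- A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin and V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 2011.
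- D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- S. Grossman and Z. Zhou. Optimal investment strategies for controlling drawdowns. *Mathematical Finance*, 1993.
- H. Guo and X. Liu. Stochastic constrained contextual bandits via Lyapunov optimization based estimation to decision framework. *COLT*, 2024.
- H. Guo, L. Zu and X. Liu. Triple-optimistic learning for stochastic contextual bandits with general constraints. *ICML*, 2025.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*, 2014.
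- M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
- K. Pandit, S. Ganguly and A. Ghosh. Cancellation-free constrained SquareCB for safe controller selection. arXiv:2611.21880, 2026.
- D. Sarkar and A. Sinha. Constrained contextual bandits with adversarial contexts. arXiv:2605.06190, 2026.
- A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.
- A. Slivkins, X. Zhou, K. A. Sankararaman and D. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *JMLR*, 2024.
- K. Yu, J. Lee and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

## A Related Work

### A.1 Constrained Online Learning

RAPID uses inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020) within the drift-plus-penalty method (Neely, 2010). The idea of letting a queue discount cancel the cost of queue-normalized exploration is due to Anonymous (2026).

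Sinha & Vaze (2024) use exponential Lyapunov functions for adversarial constraints. Sarkar & Sinha (2026) bring them to contextual bandits and obtain $O(\sqrt{KTU})$ regret and $O(\sqrt{KTU}\log T)$ violation for known $U$. Their comparator must be feasible at every observed context, whereas ours need only be feasible on average. For online convex optimization with stochastic constraints, Yu et al. (2026) obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation without Slater's condition, using adaptive dual regularization.

Pandit et al. (2026) control violation without cancellations, a stronger criterion than ours, given $\epsilon$ and $\mathcal D$. Ben Yahmed (2026) obtains instance-dependent rates from confidence-bound oracles.

### A.2 Adaptation to Unknown Complexity

Pareto frontiers for unconstrained bandits were studied by Lattimore (2015) and Marinov & Zimmert (2021). Theorem 4.2(b) is a realizable version of the latter's model-selection bound, and our constructions follow their strategy of hiding a good policy in a large class. Foster et al. (2020) adapt to unknown misspecification when the oracle's regret against its own class is known.

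Potentials of the form $e^{Q^2/V^2}$ are familiar from parameter-free learning (McMahan & Orabona, 2014). The reserve adapts drawdown protection (Grossman & Zhou, 1993; Dawid et al., 2011) to a virtual queue.

## B Regret Analysis

### B.1 Proof of Lemma 4.6

Fix the history and the context, and drop the index $t$. We first recall the standard inverse-gap inequality. Since $\gamma\widehat L(a)+1/p(a)$ does not depend on $a$,
$$\gamma\langle\pi-p,\widehat L\rangle=K-\sum_a\frac{\pi(a)}{p(a)}.$$
For any vector $L$, Young's inequality gives
$$\langle\pi-p,L-\widehat L\rangle\le\frac1\gamma\sum_a\frac{(\pi(a)-p(a))^2}{p(a)}+\frac\gamma4\sum_ap(a)\big(L(a)-\widehat L(a)\big)^2.$$
The first sum equals $\sum_a\pi(a)^2/p(a)-1$, which is at most $\sum_a\pi(a)/p(a)$. Combining the two displays,
$$\langle\pi-p,L\rangle\le\frac K\gamma+\frac\gamma4\sum_ap(a)\big(L(a)-\widehat L(a)\big)^2.$$
For (4), take $L=f-qg$ and use $(y+z)^2\le2y^2+2z^2$. For (5), take $L=\widehat f-qg$ and use $\langle\pi-p,\widehat f\rangle\ge-1$. In both cases, substitute $\gamma=KT/D$ and average over the context. ∎

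### B.2 Proof of Lemma 4.7

The conditions on $V$ make $v(\cdot)$ continuous and nondecreasing, with $v(s\lambda)\ge sv(\lambda)$ for $s\in[0,1]$. Let $m(\mu)$ be the minimum in (1), so that $HH'=m$. Its first entry attains the minimum exactly when $\mu v(\mu)\le R$.

(i) At $Q=H(\lambda)$ we have $\varphi'(Q)=Q/m(\lambda)$. If $\lambda v\le R$, then (1) gives $Q\le\lambda v^2/R$, so $\varphi'(Q)\le R/v^2$. Otherwise $\varphi'(Q)=\lambda Q/v^2$. Since $v^2\ge T$, the claim follows.

(ii) If $\lambda v\ge R$, then for $s\in(0,1]$,
$$m(s\lambda)\ge\min\{s^5\lambda v^4/R^2,\ sv^2/\lambda\}\ge s^5v^2/\lambda.$$
Integration gives $H(\lambda)^2\ge v^2/3$. It also gives
$$\int_0^{H(\lambda)}\varphi=\int_0^\lambda\frac{\mu\,m(\mu)}{H(\mu)}\,d\mu\ge\frac{\lambda v^2}{H(\lambda)}\int_0^1s^6\,ds=\frac{\lambda v^2}{7H(\lambda)}.$$

(iii) Replace $v(\mu)$ by $v$ in (1) and split the integral at $\mu=R/v$. ∎

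### B.3 Proof of Lemma 4.8

Step 5 preserves $Q_t\le M_t$ and never lowers $M_t$. If $Q_t\le1/\rho$, then $Y_t\le1/\rho$. Hence $M_t\le1/\rho=T/8$ by induction.

In both branches of step 5,
$$Q_{t+1}+M_{t+1}=Y_t+M_t\ge Q_t+M_t+c_t(a_t)-\rho Q_t.$$
Summing gives $\sum_{s\le t}c_s(a_s)\le(2+\rho T)M_{t+1}=10M_{t+1}$.

Finally, $\Phi(Q_{t+1})+\Phi(M_{t+1})\le\Phi(Y_t)+\Phi(M_t)$. This is an equality in the first branch and Jensen's inequality in the second. ∎

### B.4 Proof of Lemma 4.9

Write $\lambda=\psi(Q_t)$ and $d(Q)=R+Q\psi(Q)$.

**Capping the price.** We claim that
$$f(\pi^\star)-\bar f_t+\lambda\bar g_t\le\frac{d(Q_t)}T+\frac{KT}{2R}\,\mathbb E_te_t^f+\frac{KT}2\,h_t\,\mathbb E_te_t^g.\tag{9}$$
If $\lambda=q_t$, this follows from (4) with $\pi=\pi^\star$.

Otherwise $\lambda=2/\epsilon$ and $\alpha:=\lambda/q_t<1$. The policy $\pi=\alpha\pi^\star+(1-\alpha)\pi^0$ has $f(\pi)\ge\alpha f(\pi^\star)$ and $g(\pi)\le-(1-\alpha)\epsilon$. Apply (4) to $\pi$ and multiply by $\alpha$. The left side is at least
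$$\alpha^2f(\pi^\star)-\alpha\bar f_t+\lambda\bar g_t+2(1-\alpha)\ge f(\pi^\star)-\bar f_t+\lambda\bar g_t,$$
because $(1-\alpha^2)f(\pi^\star)\le2(1-\alpha)$ and $\bar f_t\ge0$. On the right side, $\alpha D_t\le d(Q_t)$, $\alpha/D_t\le1/R$ and $\alpha q_t^2/D_t=h_t$. This proves (9).

**Drift.** By Lemma 4.7(i), $\psi$ is locally Lipschitz with $\psi'\le d/T$ almost everywhere. Since $d$ is nondecreasing and $\psi(0)=0$, we have $\psi(Q)\le Qd(Q)/T$. Consequently $d'\le2Qd/T\le d/2$ almost everywhere on $[0,T/4]$. As $Q_t+1\le T/4$, it follows that $d(Q_t+1)\le2d(Q_t)$.

Extend $\psi$ and $\Psi$ by zero to negative arguments. The step $\xi_t=c_t(a_t)-\rho Q_t$ lies in $[-2,1]$, and $\Psi(Y_t)=\Psi(Q_t+\xi_t)$. Lemma 4.8 and Taylor's theorem give
$$\mathbb E_t\Delta_t(\Psi)\le\lambda\bar g_t-\frac{8\lambda Q_t}T+\frac{4d(Q_t)}T.$$
Add this to (9) and use $5d(Q_t)-8\lambda Q_t\le5R$. ∎

## C Constraint Violation

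### C.1 Proof of Lemma 4.10

Let $Q^*=H(2/\eta)+(\eta-\epsilon)T$. If $Q_t>Q^*$, then $q_t\ge2/\eta$ and $\eta-\epsilon\le Q_t/T$. Apply (5) to $\pi^0$ and divide by $q_t$. Using $R\le T$ and $D_t\ge Q_tq_t$,
$$\bar g_t\le-\epsilon+\frac2{q_t}+\frac{Q_t}T+\frac{KT}{4Q_t}\,\mathbb E_te_t^g\le\rho Q_t+\frac{KT}{4Q_t}\,\mathbb E_te_t^g.$$

The function $G(Q)=\frac12[Q-Q^*]_+^2$ is convex and has a $1$-Lipschitz derivative. Since $|\xi_t|\le2$, Lemma 4.8 gives, in every round,
$$\mathbb E_t\Delta_t(G)\le[Q_t-Q^*]_+(\bar g_t-\rho Q_t)+2\le\frac{KT}4\,\mathbb E_te_t^g+2.$$
Summing over $t\le\tau$ and using (6) yields $\mathbb EG(M_{\tau+1})\le\frac54KTU_g+2T$. By Jensen's inequality, $\mathbb E[M_{\tau+1}-Q^*]_+\le3\sqrt{KTU_g}$. ∎

## D Lower Bounds

### D.1 Proof of Lemma 4.11

The condition $U\ge64\log(KT)$ gives $n\ge T^8$, $\log n\ge U/9$ and $4\log(knT^8)\le U$.

**(i)** We use the standard Bayesian mixture argument. Put prior mass $1-T^{-4}$ on $P_0$ and mass $w=T^{-4}/(kn)$ on each $P_{ij}$. The oracle predicts the posterior mean.

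Under $P_0$, Ville's inequality keeps the average likelihood ratio of the alternatives below $T^2$ at all times, with probability at least $1-T^{-2}$. Their posterior mass then stays below $2T^{-2}$, so the total squared error is at most $1$.

Under $P_{ij}$, consider the rounds in which a pair is played. Let $\mu_t$ and $\widehat\mu_t$ be the true and predicted signal laws, and put $\mathsf h_t^2=\sum_y(\sqrt{\mu_t(y)}-\sqrt{\widehat\mu_t(y)})^2$. The conditional mean of $\sqrt{\widehat\mu_t(y_t)/\mu_t(y_t)}$ is $1-\mathsf h_t^2/2$. Hence
$$\mathbb E\prod_t\sqrt{\widehat\mu_t(y_t)/\mu_t(y_t)}\;e^{\mathsf h_t^2/2}\le1.$$
Also $\prod_t\widehat\mu_t(y_t)/\mu_t(y_t)\ge w$, because the mixture gives weight $w$ to the true model. By Markov's inequality, $\sum_t\mathsf h_t^2\le\log(T^4/w)=\log(knT^8)$ with probability at least $1-T^{-2}$. The squared difference of the two means is at most $4\mathsf h_t^2$, so the total error is at most $U$.

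**(ii)** We use a truncated second-moment argument. Fix $i$ and let $\ell=\lfloor\log n/(4\delta^2)\rfloor$. Let $P'_{ij}$ follow $P_{ij}$ for the first $\ell$ plays of pair $i$, and follow $P_0$ afterwards. Put $P_i'=\frac1n\sum_jP'_{ij}$.

Let $I_t$ indicate that round $t$ is one of those plays, and let $s_t$ be the sign played. The likelihood ratio of $P'_{ij}$ to $P_0$ satisfies
$$Z_{j,t}=Z_{j,t-1}(1+I_t\zeta_tx_{t,j}),\qquad\zeta_t=-\frac{\delta s_ty_t}{1+\delta y_t}.$$
Under $P_0$, given the past, the context and a pair action, $\zeta_t$ has mean zero and variance $\sigma^2=\delta^2/(1-\delta^2)\le4\delta^2/3$. Thus $Z_{j,t}^2(1+\sigma^2)^{-\sum_{s\le t}I_s}$ is a martingale, and
$$\mathbb E_0Z_{j,t}^2\le(1+\sigma^2)^\ell\le n^{1/3}.$$

The average $\bar Z_t=\frac1n\sum_jZ_{j,t}$ is a martingale. The coordinates of $x_t$ are independent signs, independent of the past. Bounding $I_t$ by $1$ therefore gives
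$$\mathbb E_0(\bar Z_t-\bar Z_{t-1})^2\le\sigma^2\,\mathbb E_0\Big(\frac1n\sum_jZ_{j,t-1}x_{t,j}\Big)^2=\frac{\sigma^2}{n^2}\sum_j\mathbb E_0Z_{j,t-1}^2\le n^{-2/3}.$$
It follows that $\mathrm{TV}(P_0,P_i')\le\frac12\sqrt T\,n^{-1/3}\le1/16$.

The laws $P_i$ and $P_i'$ agree on $\{N_i\le\ell\}$. Hence
$$\mathrm{TV}(P_i,P_i')\le P_i'(N_i>\ell)\le P_0(N_i>\ell)+1/16.$$
The triangle inequality and Markov's inequality now give
$$\frac1k\sum_i\mathrm{TV}(P_0,P_i)\le\frac18+\frac{\mathbb E_0N}{k(\ell+1)}\le\frac18+\frac{144\,\delta^2\,\mathbb E_0N}{KU}\le\frac14.\qquad∎$$

### D.2 Proof of Theorem 4.2

In each part, the signal is predicted by the oracle of Lemma 4.11(i), and deterministic feedback is predicted exactly.

**(a)** Put $\eta=\max\{\epsilon,32V/T\}$ and $W'=V+\eta R$. The hypotheses give $0<\eta\le1$, $W'\le2W$ and $W'\le\eta T/16$. Therefore
$$\delta:=\min\Big\{\frac{\kappa KU}{4W'},\ \frac\eta2\Big\}\ge\frac{8W'}T.$$

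Give each pair action reward $\frac12+\frac\delta{4\eta}$ and cost $y$. Give one further action reward $\frac12$ and cost $0$. Give the remaining actions reward $0$ and cost $-\eta$. All models then have margin $\eta\ge\epsilon$.

The instance $P_0$ is accurate and has optimal value at least $\frac12$. In it, $\frac12-f+g/(2\eta)$ equals $\delta/(4\eta)$ on pair actions and zero elsewhere. Hence
$$\frac{\delta\,\mathbb E_0N}{4\eta}\le\mathrm{Reg}_T+\frac{\mathrm{Viol}_T}{2\eta}\le R+\frac V{2\eta}.$$
So $\mathbb E_0N\le4W'/\delta\le T/2$, and $\delta^2\mathbb E_0N\le\kappa KU$. By Lemma 4.11(ii), some $P_{ij}$ has $\mathbb E_{ij}N\le3T/4$.

Under that $P_{ij}$, the policy $x\mapsto(i,x_j)$ is feasible and earns the largest available reward. Every round outside the pairs loses at least $\delta/(4\eta)$. Thus $\mathrm{Reg}_T\ge T\delta/(16\eta)$.

If $\eta=\epsilon$, this equals $\min\{\kappa KTU/(64\epsilon W),\,T/32\}$. If $\eta>\epsilon$, then $\delta\ge8V/T=\eta/4$, and the regret is at least $T/64$.

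**(b)** Let all costs be $-1$, and take $\delta=\min\{\kappa KU/(4R),\,1/2\}\ge8R/T$. Give pair actions reward $(1-y)/2$, and give the others reward $\frac12-\frac\delta4$.

Under $P_0$, each play of a pair loses $\delta/4$, so $\mathbb E_0N\le4R/\delta$. As in part (a), some $P_{ij}$ has $\mathbb E_{ij}N\le3T/4$. Its optimal value is $\frac12$, and each round outside the pairs loses $\delta/4$. Hence $\mathrm{Reg}_T\ge T\delta/16$, which gives the claim.

**(c)** Let all rewards be zero, and take $\delta=\sqrt{\kappa KU/T}$. Give pair actions cost $y$ and the others cost $1$. Every $P_{ij}$ is feasible, and $P_0$ serves only as a reference law.

Lemma 4.11(ii) applies because $N\le T$. So some $P_{ij}$ has $\mathbb E_{ij}N_i\le T/k+T/4\le3T/4$. All mean costs are nonnegative, and those outside pair $i$ are at least $\delta$. Hence $\mathrm{Viol}_T\ge T\delta/4$. ∎

## E Proofs of the Corollaries

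### E.1 Proof of Corollary 4.3

The set defining $\Xi_5(U_g,\epsilon)$ is empty, so (2) gives the regret bound. Both violation bounds follow from (3) and (8). ∎

### E.2 Proof of Corollary 4.4

**(a)** Let $a=1/(2\beta-1)\in(0,1]$ and $U_f=U_g=uU_0$. Any $\eta$ that contributes to $\Xi_5$ satisfies $\eta^{-a}<\sqrt u$. Therefore
$$\Xi_5\le\tfrac15R_0\,u^{1+(1-a)/(2a)}=\tfrac15R_0u^\beta,$$
and (2) gives $\mathrm{Reg}_T\le9R_0u^\beta$.

For $\lambda\ge1$, Lemma 4.7(iii) at $1$ and definition (1) give
$$H(\lambda)^2\le25R_0^2\big(1+2\log5+\lambda^{2a}/a\big).$$
Apply (3) with $\eta=\omega^{-1/a}\in[\epsilon,1]$. Then $H(2/\eta)=O(\sqrt\beta\,R_0\omega)$. Moreover, either $\eta=\epsilon$ or $\eta T=R_0\omega$, so $(\eta-\epsilon)T\le R_0\omega$.

**(b)** Suppose that the violation is at most $V=c_AR_0\omega$ on all accurate instances with margin $\epsilon$. On those instances the regret is at most $R=AR_0$, and $R\le V\le T/32$.

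Put $s=c/(2A)$, $u=(s\omega)^2$ and $U=uU_0$. Then $1\le u\le\omega^2\le T/R_0$, so $U_0\le U\le T/K$. Also $W\le2V=c\sqrt{KTU}$. Theorem 4.2(a) gives an instance with errors $(1,U)$ on which
$$\mathrm{Reg}_T\ge cR_0\min\Big\{\frac T{R_0},\frac{\sqrt u}\epsilon\Big\}\ge cR_0\,s\,\omega^{2\beta}=cR_0\,s^{1-2\beta}u^\beta\ge2AR_0u^\beta.$$
This contradicts $(A,\beta)$-robustness. ∎
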